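\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\Nm}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ls}{L_{\rm sum}}
\newcommand{\gW}{\nabla_{\mathbb W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Law}{Law}

\title{\textbf{Global Convergence of Multirate Wasserstein Coordinate Descent
for Convex Energies of the Second Moment}}
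\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Wasserstein Coordinate Descent method of Xu and Li reaches a global
minimum under geodesic convexity or a Polyak--{\L}ojasiewicz inequality. Both
conditions typically fail for kernel discrepancies and two-layer networks. We
prove global convergence without them for energies that are smooth convex
functions of the second moment. This class contains linear and
quadratic-activation networks with arbitrary data, quadratic-kernel
discrepancies, and convex matrix problems in factored form. The only change to
the algorithm is that different particles use different step sizes. The method
stays monotone, adds no noise, and reaches accuracy $\epsilon$ in
$\widetilde O(\Ls/\epsilon^{3/2})$ coordinate updates with polynomially many
particles. Letting pairs of particles share a complex step size gives the rates
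of convex gradient methods: $\widetilde O(1/k)$ after $k$ deterministic steps,
and the optimal $\widetilde O(1/\sqrt k)$ with stochastic subgradients. The
trace of the second moment then stays within a logarithmic factor of that of the
initialization plus that of any minimizer. The proofs treat the position of a
particle as an analytic function of its step size.
\end{abstract}

\section{Introduction}

Many problems in learning and mean-field modeling take the form
\begin{equation}\label{eq:problem}
\min_{\mu\in\mathcal P_2(\R^d)}E[\mu],
\end{equation}
and are solved by moving particles against the Wasserstein gradient
$\gW E[\mu]$. Xu and Li~\cite{XL26} showed that one coordinate of this gradient
per iteration is enough. Their Random Wasserstein Coordinate Descent (RWCD)
samples coordinate $i$ with probability proportional to its smoothness constant
$L_i$ and uses the step size $1/L_i$. For geodesically convex energies it
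reaches accuracy $\epsilon$ in $O(\Ls/\epsilon)$ iterations, where
$\Ls=\sum_iL_i$. Under a Polyak--{\L}ojasiewicz (PL) inequality it converges
linearly.

These hypotheses leave out the problems for which many particles are needed. A
pushforward sends a Dirac mass to a Dirac mass. So whenever either bound applies
from a Dirac initialization, a single particle already solves~\eqref{eq:problem}.
For the maximum mean discrepancy (MMD) and the two-layer network tested
in~\cite{XL26}, the theory gives only a small gradient. The difficulty is not
specific to coordinate methods. Bach and Chizat~\cite{BC22} point out that the
global convergence theorem for mean-field networks~\cite{CB18} gives neither a
running time nor a useful number of particles.

We bound both quantities for the energies
\begin{equation}\label{eq:energy}
E[\mu]=\tfrac12F(\Sigma_\mu),\qquad \Sigma_\mu=\int xx^\top d\mu(x),\qquad
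F\text{ convex}.
\end{equation}
Their gradient is $\gW E[\mu](x)=\nabla F(\Sigma_\mu)x$, so $\delta_0$ is always
stationary. Unless $\delta_0$ is optimal, $E$ is therefore neither geodesically
convex nor PL.

Our starting point is that a particle ensemble is an array with two indices.
RWCD lets the step size depend on the coordinate index. We let it depend on the
particle index too, by giving each particle a fixed multiplier $z$:
\[
x\ \longleftarrow\ x-\frac{z}{L_i}\,U_i\gW E[\mu](x),\qquad U_i=e_ie_i^\top.
\]
To see why this helps, write $G_t=\nabla F(\Sigma_{\mu_t})$. After $k$ steps a
particle has been multiplied by a matrix $Z_k(z)$, which is a polynomial in $z$.
If the method stays far from optimal for a long time, convexity forces
$\sum_tG_t$ to have a large negative eigenvalue. For small steps along commuting
matrices this would make $Z_k(z)$ exponentially large, which bounded energy
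forbids. Without commutativity, $Z_k(z)$ can stay bounded at a given $z$. We
show that it cannot stay bounded on a whole interval of values of $z$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Real step sizes.} With multipliers $1/m,2/m,\dots,1$, RWCD
converges to the global minimum of every smooth energy~\eqref{eq:energy} with a
bounded sublevel set (Theorem~\ref{thm:real}). Any initialization with a
nonsingular second moment works, and $dm$ particles suffice. We assume no
restricted isometry, strong convexity, or genericity.
\item \textbf{Complex step sizes.} Multipliers on a short vertical segment of
$\C$ give the rate $\widetilde O(1/k)$ (Theorem~\ref{thm:pair}). For coordinate
steps we prove this when $\nabla F$ vanishes at a minimizer, as it does for MMD
and teacher--student losses. For full extragradient steps we prove it for every
smooth convex $F$ that has a minimizer. For stochastic subgradients we obtain
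$\widetilde O(1/\sqrt k)$, which is optimal among all algorithms up to
logarithms.
\item \textbf{An inequality for matrix products.} Lemma~\ref{lem:real} bounds
the negative spectrum of a sum of matrices by the size of the associated
products at finitely many real step sizes. It allows noncommuting factors that
are random and adaptively chosen.
\end{itemize}
To our knowledge, these are the first polynomial bounds on both time and number
of particles for unperturbed particle descent on the whole
class~\eqref{eq:energy}. Table~\ref{tab:rates} lists them.

\begin{table}[htb]
\centering\small
\caption{Cost of an optimality gap $\epsilon$. Here $\widetilde O$ hides
logarithms, and the remaining problem constants are held fixed. The constants
$L$ and $\kappa$ are defined in Section~\ref{sec:energies}.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & Hypothesis & Iterations & Particles\\
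\midrule
RWCD \cite{XL26} & $E$ geodesically convex & $O(\Ls/\epsilon)$ & ---\\
Multirate RWCD & $F$ smooth, convex & $\widetilde O(\Ls/\epsilon^{3/2})$
 & $\widetilde O(d/\epsilon^{3/2})$\\
Paired, coordinate & also $\nabla F(\Sigma_*)=0$
 & $\widetilde O(\kappa\Ls/\epsilon)$ & $\widetilde O(\kappa d/\epsilon)$\\
Paired, extragradient & $F$ smooth, convex & $\widetilde O(L/\epsilon)$
 & $\widetilde O(Ld/\epsilon)$\\
Paired, stochastic & $F$ Lipschitz, convex & $\widetilde O(1/\epsilon^2)$
 & $\widetilde O(d/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the assumptions and notation.
Sections~\ref{sec:real} and~\ref{sec:pair} treat real and complex multipliers,
and Section~\ref{sec:examples} gives examples. The lemmas are proved in the
appendices.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Global convergence of particle methods.} Qualitative results go
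back to~\cite{CB18}; see~\cite{PPP26} for a recent extension. Rates are known
globally for the Coulomb kernel, and locally for smoother Riesz kernels and ReLU
networks~\cite{CCCF26}. Conic particle descent has global guarantees when the
positions move slowly, with a number of particles exponential in
$d$~\cite{C22}. Other global rates use resampling~\cite{WLLM19} or
diffusion~\cite{NWS22}. These works allow features that are not quadratic, which
we do not.

\item \textbf{Factored convex problems.} Particle descent on~\eqref{eq:energy}
is descent on a Burer--Monteiro factorization~\cite{BM03}. At large width its
second-order critical points are global minimizers~\cite{JBAS10}. A benign
landscape does not by itself bound the running time~\cite{D17}. Random
perturbations do: applying~\cite{J17} directly, with curvature tolerance of order
$\epsilon$, gives $\widetilde O(\epsilon^{-4})$ steps. Quantitative analyses of
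the unperturbed dynamics use more structure, such as restricted
isometry~\cite{LMZ18}, Gaussian data~\cite{MBB26}, or a loss that depends only on
an off-diagonal block of $\Sigma$~\cite{ZP26}.

\item \textbf{Mirror descent and trace inequalities.} When the gradients
commute, factored gradient flow is a mirror flow~\cite{G17,LWLA22}. The resulting
bias toward minimal nuclear norm fails in general~\cite{LLL21}. Our bounds have
the form of those for matrix exponentiated gradient~\cite{TRW05}, which computes
matrix exponentials. The closest technical precedent is the multivariate
Golden--Thompson inequality of Sutter, Berta and Tomamichel~\cite{SBT17}. It
bounds $\log\|\exp\sum_jH_j\|$ by an average over $y$ of
$\log\|\prod_je^{(1+\ii y)H_j}\|$, using Hirschman's interpolation
theorem~\cite{H52}. We take from it the idea of a complex parameter, and
Lemma~\ref{lem:pair} is a sampled, random version of that argument.
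Lemma~\ref{lem:real} needs information on the real axis only.

\item \textbf{Nonuniform step sizes.} Coordinate-dependent steps go back
to~\cite{N12} and earlier. Blier, Wolinski and Ollivier~\cite{BWO19} gave each
neuron its own random learning rate, as an empirical way to avoid tuning. The
extragradient step is due to Korpelevich~\cite{K76}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_1$,
$\|\cdot\|_F$ for the operator, nuclear and Frobenius norms. We set
$\langle A,B\rangle=\tr(A^\top B)$.

\subsection{Energies of the Second Moment}\label{sec:energies}

Throughout, $F$ is a convex function on the real symmetric $d\times d$ matrices
that attains its minimum over $\Sigma\succeq0$ at some $\Sigma_*$. Thus
$E_*=\min E=\frac12F(\Sigma_*)$. The initial measure $\mu_0$ has second moment
$\Sigma_0\succeq\sigma I$ with $\sigma>0$. One example is the uniform measure on
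the $d$ points $\sqrt{\sigma d}\,e_i$. For a second moment $\Sigma$ we abbreviate
\[
G=\nabla F(\Sigma),\qquad G_*=\nabla F(\Sigma_*),\qquad
\Delta=F(\Sigma)-F(\Sigma_*)=2(E-E_*).
\]
A subscript $t$ refers to the iterate $\mu_t$.

\begin{assumption}[Smoothness]\label{asp:smooth}
There is $\beta>0$ such that
$\|\nabla F(\Sigma)-\nabla F(\Sigma')\|\le\beta\|\Sigma-\Sigma'\|_1$ for all
symmetric $\Sigma,\Sigma'$.
\end{assumption}

Smoothness in the Frobenius norm implies this assumption. We describe an ensemble
by a random vector $X$, and write $\A$ for the average over the ensemble. The
symbol $\EE$ is kept for the randomness of the algorithm, and $\EE_t$ is the
conditional expectation given the first $t$ iterations. For $X$ with second
moment $\Sigma$ and a displacement $\xi$, the \emph{descent inequality with
constant $\ell$} is
\begin{equation}\label{eq:descent}
E[\Law(X+\xi)]\le E[\Law(X)]+\A[\xi^\top GX]+\frac\ell2\,\A|\xi|^2.
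\end{equation}
This is the inequality used in~\cite{XL26}, except that $\xi$ need not be a
function of $X$.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{asp:smooth}:
\begin{enumerate}[label=(\alph*)]
\item $G_*\succeq0$, and $\|G-G_*\|^2\le2\beta\Delta$ for every $\Sigma\succeq0$.
\item Let $R>0$ and $L=\|\nabla F(0)\|+6\beta R$. If $\A|X|^2\le R$ and
$\A|\xi|^2\le R$, then $\|G\|\le L$ and~\eqref{eq:descent} holds with $\ell=L$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. The next assumption is needed only for
coordinate steps.

\begin{assumption}[Sublevel set and coordinate constants]\label{asp:coord}
Let $\mathcal S=\{\Sigma\succeq0:F(\Sigma)\le F(\Sigma_0)\}$. The positive
numbers $R,L_1,\dots,L_d$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\tr\Sigma\le R$ on $\mathcal S$;
\item \eqref{eq:descent} holds with $\ell=L_i$ whenever $\Sigma\in\mathcal S$,
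$\xi=U_i\xi$ and $\A|\xi|^2\le L_i^{-2}\A|U_iGX|^2$;
\item $G_*\preceq\diag(L_1,\dots,L_d)$.
\end{enumerate}
\end{assumption}

Put $\Gamma=\diag(1/L_i)$, $h=1/\Ls$ and $L_{\min}=\min_iL_i$. Fix $\kappa\ge1$
and $g$ such that, on $\mathcal S$,
\begin{equation}\label{eq:kappa}
R\,\|\Gamma^{1/2}(G-G_*)\|^2\le\kappa\Delta,\qquad \|G\|\le g,\qquad
\|G\Gamma G\|\le g.
\end{equation}
By Proposition~\ref{prop:basic}(a), $\kappa=\max\{1,2\beta R/L_{\min}\}$ is
always admissible. Only (i) restricts the energy. Given (i),
Proposition~\ref{prop:basic} shows that (ii), (iii) and~\eqref{eq:kappa} hold
with $L_i=g=L$ and $\kappa=1$. Anisotropic energies allow smaller $L_i$; see
Section~\ref{sec:examples}.

\subsection{Multirate Ensembles and Test Particles}\label{sec:test}

Fix multipliers $z_1,\dots,z_m\in\C$, with $m\ge5$. Under $\A$, let $z$ be
uniform among them and let $X_0\sim\mu_0$ be independent of $z$. All our methods
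have the form
\[
X_{t+1}=P_t(z)X_t,\qquad P_t(0)=I,\qquad P_t'(0)=-K_t,
\]
where $P_t$ is a real matrix polynomial chosen at iteration $t$.

A complex vector $X$ stands for the two real particles $\re((1+\ii)X)$ and
$\im((1+\ii)X)$, each with half the weight. If $X$ is real, both equal $X$. Let
$\mu_t$ be the law of these real particles. Then $\Sigma_t=\re\A[X_tX_t^*]$,
and~\eqref{eq:descent} keeps its form with $\re(\xi^*GX)$ in place of
$\xi^\top GX$. If $\mu_0$ has $d$ atoms, the method uses $dm$ particles for real
multipliers and $2dm$ for complex ones.

Given a run, let $Z_n(w)=P_{n-1}(w)\cdots P_0(w)$ for every $w\in\C$. For a
deterministic unit vector $u\in\R^d$, the vector $Z_n(w)u$ is the position of a
weightless test particle with multiplier $w$. Changing $w$ does not change the
matrices $K_t$. Define
\[
\Phi(w)=\EE\log|Z_n(w)u|,\qquad \Nm(w)=\big(\EE|Z_n(w)u|^2\big)^{1/2}.
\]
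The coefficients of $Z_n$ will always be bounded random variables. Hence $\Phi$
is subharmonic on $\C$ and smooth near $0$. Jensen's inequality gives
$\Phi\le\log\Nm$. Writing $\Phi'$ for the derivative along the real axis, we have
\begin{equation}\label{eq:deriv}
\Phi(0)=0,\qquad \Phi'(0)=-\sum_{t<n}\EE\,u^\top K_tu.
\end{equation}

\begin{definition}
Let $\tau\ge0$ and $R\ge\sigma$. A run is \emph{$(\tau,R)$-bounded at time $n$}
if $\EE\tr\Sigma_n\le R$ and $\Nm(w)\le e^{\tau|w|}$ for all $|w|\le2$ and all
$u$. We put
\[
M=\log\big(m^2\sqrt{R/\sigma}\big).
\]
\end{definition}

Since $\tr\Sigma_n\ge\frac\sigma m\sum_j\|Z_n(z_j)\|_F^2$, Cauchy--Schwarz shows
that such a run satisfies
\begin{equation}\label{eq:nodes}
\sum_{j=1}^m\Nm(z_j)\le m\sqrt{R/\sigma}.
\end{equation}

Every convergence proof below starts from the convexity inequality
\begin{equation}\label{eq:convex}
\Delta_t\le\langle G_t,\Sigma_t\rangle-\langle G_t,\Sigma_*\rangle.
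\end{equation}
The first term will telescope. For the second, suppose that $\Phi'(0)\le r$ for
every unit $u$. Diagonalizing $\Sigma_*$ and using~\eqref{eq:deriv} gives
\begin{equation}\label{eq:regret}
-\sum_{t<n}\EE\langle K_t,\Sigma_*\rangle\le r\tr\Sigma_*.
\end{equation}

\section{Multirate Random Wasserstein Coordinate Descent}\label{sec:real}

We make $m$ copies of the initial measure and move them in the same velocity
field at different speeds. The case $m=1$ of Algorithm~\ref{alg:real} is RWCD.

\begin{algorithm}[htb]
\caption{Multirate RWCD}\label{alg:real}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu_0$, constants $L_1,\dots,L_d$, number of rates $m$.
\State Set $\mu_0^j=\mu_0$ and $z_j=j/m$ for $j=1,\dots,m$.
\For{$t=0,1,\dots,k-1$}
\State Draw $i_t$ with $\mathbb P(i_t=i)=L_i/\Ls$.
\State $\mu^j_{t+1}=\big(\operatorname{Id}
-z_jL_{i_t}^{-1}U_{i_t}\gW E[\mu_t]\big)_\#\mu^j_t$ for each $j$.
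\State $\mu_{t+1}=\frac1m\sum_j\mu_{t+1}^j$.
\EndFor
\end{algorithmic}
\end{algorithm}

In the notation of Section~\ref{sec:test}, this is the \emph{coordinate step}
\begin{equation}\label{eq:coordstep}
P_t(w)=I-wK_t,\qquad K_t=L_{i_t}^{-1}U_{i_t}G_t,\qquad \EE_tK_t=hG_t.
\end{equation}

\begin{theorem}[Global convergence with real step sizes]\label{thm:real}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:coord} hold, and let
$m\ge6kg/\Ls+5$. Then $E[\mu_t]$ is nonincreasing along
Algorithm~\ref{alg:real}, and
\[
\EE E[\mu_k]-E_*\le\frac{\Ls}{k}
\left(\frac{E[\mu_0]-E_*}{L_{\min}}+601\,RMQ\log Q\right),\qquad
Q=2+\kappa+\Big(\frac{\beta Rk}{\Ls}\Big)^{1/3}.
\]
\end{theorem}

With the smallest admissible $m$, the leading term of the iteration count is
$\widetilde O(\Ls\sqrt\beta\,R^2/\epsilon^{3/2})$, and the other terms are
$\widetilde O(1/\epsilon)$. Apart from $\Ls$ and the problem constants, the
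dimension enters only through $\log(R/\sigma)$.

The proof uses two lemmas, both proved in Appendix~\ref{app:main}. The first
extends the one-step estimate of~\cite{XL26}. We state it for complex
multipliers, for use in Section~\ref{sec:pair}.

\begin{lemma}[One coordinate step]\label{lem:step}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:coord} hold, and let
$|z_j|^2\le\re z_j$ for all $j$. Under the step~\eqref{eq:coordstep},
$\Delta_{t+1}\le\Delta_t$ and
\begin{equation}\label{eq:dissip}
\EE_t\Delta_{t+1}\le\Delta_t-h\,\A\big[(\re z)|G_tX_t|^2\big].
\end{equation}
For every $w\in\C$ and every $x\in\C^d$ determined by the past,
\begin{equation}\label{eq:square}
\EE_t|P_t(w)x|^2=|x|^2-2h(\re w)\,x^*G_tx+h|w|^2\,x^*G_t\Gamma G_tx.
\end{equation}
The run is $(2khg,R)$-bounded at time $k$.
\end{lemma}

\begin{lemma}[Real multipliers]\label{lem:real}
Let $z_j=j/m$. Suppose that the run is $(\tau,R)$-bounded at time $n$, that
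$m\ge3\tau+5$, and that for some $\Lambda\ge0$,
\[
\Phi(w)\le\Lambda\re w\qquad\text{on the disc }\
\mathbb D=\{w:|w|^2\le\tfrac12\re w\}.
\]
Then, for every $0<\rho\le1/e$,
\[
\Phi'(0)\le\frac{3M}{\rho}+6\Lambda\rho\log\frac1\rho.
\]
\end{lemma}

The hypothesis on $\mathbb D$ alone gives $\Phi'(0)\le\Lambda$. The lemma says
that boundedness of the ensemble improves this to about $\sqrt{\Lambda M}$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By Lemma~\ref{lem:step} the energy is nonincreasing, so
$\Sigma_t\in\mathcal S$. Put $T=hk$ and $S=h\sum_{t<k}\EE\Delta_t$. We bound the
two terms of~\eqref{eq:convex} separately.

\emph{The first term.} Apply~\eqref{eq:square} with $x=X_t$ and $w=z$. Divide by
$z$, average over the ensemble, and sum over $t$. Using
$\Gamma\preceq I/L_{\min}$ and then~\eqref{eq:dissip},
\begin{equation}\label{eq:first}
\begin{aligned}
2h\sum_{t<k}\EE\langle G_t,\Sigma_t\rangle
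&\le\A\Big[\frac{|X_0|^2}z\Big]
+\frac h{L_{\min}}\sum_{t<k}\EE\,\A\big[z|G_tX_t|^2\big]\\
&\le R(1+\log m)+\frac{\Delta_0}{L_{\min}}
\le RM+\frac{\Delta_0}{L_{\min}}.
\end{aligned}
\end{equation}

\emph{The second term.} Write $D_t=G_t-G_*$. Since
$0\preceq G_*\preceq\Gamma^{-1}$, we have $G_*\Gamma G_*\preceq G_*$. Therefore
$G_t\Gamma G_t\preceq2G_*+2D_t\Gamma D_t$. For $w\in\mathbb D$,
Proposition~\ref{prop:basic}(a) and~\eqref{eq:kappa} give
\[
-2(\re w)G_t+|w|^2G_t\Gamma G_t
\preceq(\re w)\big(-G_*-2D_t+D_t\Gamma D_t\big)
\preceq(\re w)\Big(2\sqrt{2\beta\Delta_t}+\frac{\kappa\Delta_t}R\Big)I.
\]
Insert this in~\eqref{eq:square}. Conditional Jensen and $\log(1+s)\le s$ yield
\[
\EE_t\log|P_t(w)x|\le\log|x|
+h(\re w)\Big(\sqrt{2\beta\Delta_t}+\frac{\kappa\Delta_t}{2R}\Big).
\]
Take $x=Z_t(w)u$, sum over $t$, and apply Cauchy--Schwarz. The hypotheses of
Lemma~\ref{lem:real} then hold at time $k$, for every $u$, with
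\[
\tau=2khg,\qquad \Lambda=\sqrt{2\beta TS}+\kappa S/R.
\]
Choose $1/\rho=200\,Q\log Q$. Since $Q\ge3$, we have $\log(1/\rho)\le7\log Q$,
and so $6\rho\log(1/\rho)\le1/(4Q)$. Moreover $\beta RT\le Q^3$ and
$\kappa\le Q$. Hence~\eqref{eq:regret} gives
\begin{equation}\label{eq:second}
\begin{aligned}
-h\sum_{t<k}\EE\langle G_t,\Sigma_*\rangle
&\le600\,RMQ\log Q+\tfrac14\big(\sqrt{2RQS}+S\big)\\
&\le600\,RMQ\log Q+\frac{RQ}8+\frac S2.
\end{aligned}
\end{equation}

Combining~\eqref{eq:convex}, \eqref{eq:first} and~\eqref{eq:second},
\[
\frac S2\le\frac{\Delta_0}{2L_{\min}}+601\,RMQ\log Q.
\]
By monotonicity, $\EE E[\mu_k]-E_*=\frac12\EE\Delta_k\le S/(2T)$, which proves
the theorem.
\end{proof}

No estimate like Lemma~\ref{lem:real} follows from boundedness at a single
multiplier. Let $J$ be the rotation of $\R^2$ by a right angle. It is a product
of positive definite matrices~\cite{B68}, and hence a product of factors $I-K$
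with $K$ symmetric and small. For $a>1$,
\[
\diag(a,1)^n\;J\;\diag(1,a^{-1})^n=J.
\]
All partial products are bounded uniformly in $n$, although
$-\sum_te_1^\top K_te_1=n(a-1)+O(1)$.

\section{Paired Particles and Complex Step Sizes}\label{sec:pair}

A complex multiplier $z=a+\ii b$ is implemented in real arithmetic. Given a
velocity field $v$, a pair of particles $(x,y)$ moves by
\[
x\leftarrow x-a\,v(x)+b\,v(y),\qquad y\leftarrow y-a\,v(y)-b\,v(x).
\]
When $v$ is the Wasserstein gradient or one of its coordinates, the terms
containing $b$ do not change the energy to first order. We place the multipliers
on a vertical segment:
\begin{equation}\label{eq:vertical}
Y=\log m,\qquad z_j=\eta\,(1+\ii y_j),\qquad y_j=2Y\,\frac{2j-m-1}{m-1}.
\end{equation}
Thus $\re z_j=\eta$ and $|z_j|^2\le5Y^2\eta^2$.

\begin{algorithm}[htb]
\caption{Paired Wasserstein descent}\label{alg:pair}
\begin{algorithmic}[1]
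\State \textbf{Input:} $\mu_0$, $m$, $\eta$. Give each of $m$ copies of $\mu_0$
one multiplier from~\eqref{eq:vertical}.
\For{$t=0,1,\dots,k-1$}
\State Update every particle by the chosen one of the following rules.
\State (a) Coordinate: $X\gets X-zK_tX$, with $K_t$ as in~\eqref{eq:coordstep}.
\State (b) Extragradient: $X\gets X-zK_t(X-zK_tX)$, with $K_t=G_t/L$.
\State (c) Stochastic: $X\gets X-zK_tX$, with $K_t=\widehat G_t/B$.
\EndFor
\end{algorithmic}
\end{algorithm}

Rule (b) evaluates the same field $\gW E[\mu_t]$ twice. In rule (c),
$\widehat G_t$ is a random real matrix with $\|\widehat G_t\|\le B$, and
$G_t:=\EE_t\widehat G_t$ is a symmetric subgradient of $F$ at $\Sigma_t$.

Rules (b) and (c) need no bounded sublevel set. For them, $\Sigma_*$ is any
minimizer and $R$ is any number such that
\begin{equation}\label{eq:R}
R\ge8\tr\Sigma_0+(10M+15)\tr\Sigma_*.
\end{equation}
Since $M$ is logarithmic in $R$, one can take
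$R=\widetilde O(\tr\Sigma_0+\tr\Sigma_*)$.

\begin{theorem}[Global convergence with complex step sizes]\label{thm:pair}
Algorithm~\ref{alg:pair} satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Coordinate steps.} Let Assumptions~\ref{asp:smooth}
and~\ref{asp:coord} hold and let $G_*=0$. Take $m\ge6kg/\Ls+5$ and
$\eta=1/(25\kappa Y^2)$. Then the energy is nonincreasing, and
\[
\EE E[\mu_k]-E_*\le25\,\kappa MY^2\,\frac{R\Ls}k.
\]
\item \textbf{Extragradient steps.} Let Assumption~\ref{asp:smooth}
and~\eqref{eq:R} hold, and let $L=\|\nabla F(0)\|+6\beta R$. Take $m\ge2k+5$ and
$\eta=1/(25Y^2)$. Then the energy is nonincreasing, and
\[
E[\mu_k]-E_*\le\frac{2LRY^2}k,\qquad
\max_{t\le k}\tr\Sigma_t\le2\tr\Sigma_0+(2M+3)\tr\Sigma_*.
\]
\item \textbf{Stochastic steps.} Let~\eqref{eq:R} hold; $F$ need not be smooth.
Take $m\ge3\sqrt k+5$ and $\eta=1/(5Y\sqrt k)$. Then
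\[
\frac1k\sum_{t<k}\EE E[\mu_t]-E_*\le\frac{BRY}{\sqrt k},\qquad
\max_{t\le k}\EE\tr\Sigma_t\le\frac R4.
\]
\end{enumerate}
\end{theorem}

The method in (c) does not need to know $R$. Its rate matches, up to logarithms,
the lower bound for stochastic convex optimization, which already holds for
$d=1$~\cite{NY83}. All three parts rest on the next lemma, proved in
Appendix~\ref{app:main}.

\begin{lemma}[Complex multipliers]\label{lem:pair}
Let the $z_j$ be given by~\eqref{eq:vertical}, with $5Y\eta\le1$. Suppose that
the run is $(\tau,R)$-bounded at time $n$, that $m\ge15Y\eta\tau+5$, and that for
some $V\ge0$ we have $\Phi(\ii y)\le Vy^2$ whenever $|y|\le\eta Y$. Then
\[
\Phi'(0)\le\frac{M+1}\eta+\eta V.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
\textbf{(a)} Here $|z_j|^2\le\eta/(5\kappa)$, so Lemma~\ref{lem:step} applies.
Put $S=h\sum_{t<k}\EE\Delta_t$. Since $G_*=0$, \eqref{eq:kappa} gives
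$\|G_t\Gamma G_t\|\le\kappa\Delta_t/R$. Averaging~\eqref{eq:square} over the
ensemble and summing over $t$,
\[
2\eta h\sum_{t<k}\EE\langle G_t,\Sigma_t\rangle\le R+\frac{\eta S}5.
\]
At $w=\ii y$ the middle term of~\eqref{eq:square} vanishes. Conditional Jensen
then gives $\Phi(\ii y)\le Vy^2$ with $V=\kappa S/(2R)$. Apply
Lemma~\ref{lem:pair} with $\tau=2khg$. By~\eqref{eq:convex}
and~\eqref{eq:regret},
\[
S\le\frac R{2\eta}+\frac S{10}+\frac{R(M+1)}\eta+\frac S{50}.
\]
As $M\ge3$, this implies $S\le2RM/\eta$. The claim follows from
$\EE E[\mu_k]-E_*\le S/(2hk)$.

\medskip\noindent
\textbf{(b)} Here $|z_j|^2\le\eta/5\le1/125$. We argue by induction on $n\le k$,
assuming $\tr\Sigma_t\le R/4$ for all $t<n$. This holds for $n=1$
by~\eqref{eq:R}.

For $t<n$ the matrix $K_t$ is symmetric and $\|K_t\|\le1$. The displacement
$\xi=-zK_tX_t+z^2K_t^2X_t$ therefore satisfies
\[
|\xi|\le\tfrac32|z||K_tX_t|\le|X_t|,\qquad
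\re(\xi^*G_tX_t)\le-L(\eta-|z|^2)|K_tX_t|^2.
\]
Proposition~\ref{prop:basic}(b), together with $\frac{17}8|z|^2\le\eta/2$, gives
\[
\Delta_{t+1}\le\Delta_t-L\eta\,\A|K_tX_t|^2.
\]
Expanding the square and using $\frac{17}4|z|^2\le\eta$, we also get
\[
|X_{t+1}|^2\le|X_t|^2-2\eta X_t^*K_tX_t+\eta|K_tX_t|^2.
\]
Sum these two inequalities over $t<n$. Since
$\Delta_0\le L(\tr\Sigma_0+\tr\Sigma_*)$ by~\eqref{eq:convex},
\begin{equation}\label{eq:massb}
\tr\Sigma_n+2\eta\sum_{t<n}\langle K_t,\Sigma_t\rangle
\le\tr\Sigma_0+\frac{\Delta_0}L\le2\tr\Sigma_0+\tr\Sigma_*.
\end{equation}

The run is $(3k,R)$-bounded at time $n$, because
$\tr\Sigma_n\le4\tr\Sigma_{n-1}\le R$ and $\|P_t(w)\|\le1+3|w|$ for $|w|\le2$.
If $\lambda$ is an eigenvalue of $K_t$ and $|y|\le1$, then
\[
|1-\ii y\lambda-y^2\lambda^2|^2=1-y^2\lambda^2+y^4\lambda^4\le1.
\]
So $\|P_t(\ii y)\|\le1$. Also $15Y\eta\cdot3k\le2k$. Hence
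Lemma~\ref{lem:pair} applies with $V=0$. By~\eqref{eq:convex},
\eqref{eq:regret} and~\eqref{eq:massb},
\[
\tr\Sigma_n+\frac{2\eta}L\sum_{t<n}\Delta_t
\le2\tr\Sigma_0+(2M+3)\tr\Sigma_*\le\frac R4.
\]
This closes the induction and proves the trace bound. For $n=k$, monotonicity
gives $E[\mu_k]-E_*\le LR/(16\eta k)\le2LRY^2/k$.

\medskip\noindent
\textbf{(c)} Here $|z_j|^2\le1/(5k)$. Since $\|K_t\|\le1$ and $\EE_tK_t=G_t/B$
is symmetric,
\begin{equation}\label{eq:squarec}
\EE_t|P_t(w)x|^2\le(1+|w|^2)|x|^2-\frac{2\re w}B\,x^*G_tx.
\end{equation}
Let $a_t=\EE\tr\Sigma_t$, and assume inductively that $a_t\le R/4$ for
$t<n\le k$. Then $a_n\le4a_{n-1}\le R$, so the run is $(k,R)$-bounded at time
$n$. By~\eqref{eq:squarec}, Lemma~\ref{lem:pair} applies with $V=k/2$. It gives
$\Phi'(0)\le(M+\frac32)/\eta$.

Now average~\eqref{eq:squarec} over the ensemble, sum over $t<n$, and
use~\eqref{eq:convex} and~\eqref{eq:regret}:
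\[
a_n+\frac{2\eta}B\sum_{t<n}\EE\Delta_t
\le a_0+\frac R{20}+(2M+3)\tr\Sigma_*\le\frac R4.
\]
This closes the induction. For $n=k$ it bounds the average gap by
$BR/(16\eta k)\le BRY/\sqrt k$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Anisotropic MMD}
Let $D^2=\diag(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_i\le1$. For a target
$\nu\in\mathcal P_2(\R^d)$, let
\[
E[\mu]=\frac14\iint(x^\top D^2y)^2\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).
\]
Then $F(\Sigma)=\frac12\|D(\Sigma-\Sigma_\nu)D\|_F^2$,
$G=D^2(\Sigma-\Sigma_\nu)D^2$ and $G_*=0$. The sublevel sets are bounded.

We check that $L_i=6\lambda_iR$ and $\kappa=1$ are admissible. On $\mathcal S$ we
have $\|U_iG\|\le\lambda_iR$, so the displacements in
Assumption~\ref{asp:coord}(ii) satisfy $\A|\xi|^2\le R$. If $\Sigma'$ is the
second moment of $X+\xi$, the terms of $E$ beyond first order are
\[
\tfrac12G_{ii}\A|\xi|^2+\tfrac14\|D(\Sigma'-\Sigma)D\|_F^2
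\le\big(\tfrac12+\tfrac94\big)\lambda_iR\,\A|\xi|^2.
\]
This proves (ii). Also $R\|\Gamma^{1/2}G\|^2\le\Delta/3$.
Theorem~\ref{thm:pair}(a) therefore gives
$\widetilde O(R^2\sum_i\lambda_i/\epsilon)$ coordinate updates. The dependence on
$\sum_i\lambda_i$ is the gain from anisotropy found in~\cite{XL26}, now for the
global optimality gap.

\subsection{Example 2: Quadratic-activation Networks}
Let data $(s,y)$ have any distribution with $|s|\le1$, and let $\ell(\cdot,y)$ be
a convex loss. The network $s\mapsto\int(x^\top s)^2d\mu(x)=s^\top\Sigma_\mu s$
has a risk $F(\Sigma_\mu)$ with $F$ convex. Output weights of both signs are
covered by taking $x=(x_+,x_-)\in\R^{2d}$. Suppose that the risk has a minimizer
with $\tr\Sigma_*\le r$, and take $\Sigma_0=(r/d)I$.

If $\ell$ is $\beta$-smooth, Assumption~\ref{asp:smooth} holds and
Theorem~\ref{thm:pair}(b) applies. Adding weight decay makes the sublevel sets
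bounded, and then Theorem~\ref{thm:real} applies too. If $\ell$ is $1$-Lipschitz,
a fresh sample gives $\widehat G_t=\ell'(s^\top\Sigma_ts,y)\,ss^\top$ with $B=1$.
By Theorem~\ref{thm:pair}(c), a uniformly chosen iterate of one-pass training
has expected excess risk $\epsilon$ after $\widetilde O(r^2/\epsilon^2)$ samples,
with $\widetilde O(dr/\epsilon)$ neurons.

\subsection{Example 3: Two-layer Linear Networks}
For $x=(p,q)$, the matrix $W_\mu=\int pq^\top d\mu$ is an off-diagonal block of
$\Sigma_\mu$. Every smooth convex loss of $W_\mu$ that has a minimizer is thus
covered by Theorem~\ref{thm:pair}(b). This includes matrix sensing and completion
with arbitrary measurements.

The least value of $\tr\Sigma$ with off-diagonal block $W$ is $2\|W\|_1$. So if
$W_*$ is a minimizer of least nuclear norm, then
\[
\|W_{\mu_t}\|_1\le\tr\Sigma_0+(2M+3)\|W_*\|_1\qquad(t\le k),
\]
without any regularizer. The factor $M$ grows like $\log(1/\sigma)$, so this
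bound concerns polynomially small initializations and not the limit
$\sigma\to0$ studied in~\cite{G17,LLL21}.

\section{Conclusion}

For convex energies of the second moment, particle-dependent step sizes give
Wasserstein coordinate descent a global guarantee with polynomial time and
polynomially many particles. Complex step sizes recover the rates of convex
gradient methods up to logarithms.

The argument needs a velocity field that is linear in the particle. It does not
cover the Gaussian kernel or the $\tanh$ network tested in~\cite{XL26}. We also
make no claim that these methods use fewer arithmetic operations than dedicated
semidefinite solvers. We do not know whether the exponent $3/2$ in
Theorem~\ref{thm:real} is sharp, or whether the condition $G_*=0$ can be removed
from Theorem~\ref{thm:pair}(a).

\appendix

\section{Proofs of the Main Lemmas}\label{app:main}

We use the extended maximum principle~\cite{R95} in the following form. Let a
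subharmonic function be bounded above on a quadrant, a half-disc or a rectangle.
If its upper limit is at most $0$ at all but finitely many boundary points,
counting infinity as one point, then it is at most $0$ throughout.

We also use a local sampling estimate, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:interp}
Let $f$ be a polynomial on $\C$ with values in a complex Hilbert space. Let
$w_j=w_0+j\delta$ for $j=1,\dots,2p$, where $\delta\in\C\setminus\{0\}$ and
$p\ge1$. Suppose that $\|f\|\le4^p$ within distance $2p|\delta|$ of the segment
$[w_1,w_{2p}]$. Then, for every $w\in[w_p,w_{p+1}]$,
\[
\|f(w)\|\le1+p\sum_{j=1}^{2p}\|f(w_j)\|.
\]
\end{lemma}

We apply it to $f(w)=Z_n(w)u$ in the space of square-integrable random vectors,
where $\|f(w)\|=\Nm(w)$. If the $w_j$ are among the multipliers, then
$p\le m/2$. By~\eqref{eq:nodes}, the conclusion becomes
\begin{equation}\label{eq:between}
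\Phi(w)\le\log\Big(1+\frac{m^2}2\sqrt{R/\sigma}\Big)\le M.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}}
Suppose that $\Sigma_t\in\mathcal S$, and let $i=i_t$. The hypothesis on the
multipliers implies $|z|\le1$. So $\xi=-zL_i^{-1}U_iG_tX_t$ is allowed in
Assumption~\ref{asp:coord}(ii), and
\[
\Delta_{t+1}-\Delta_t
\le-\frac1{L_i}\A\big[(2\re z-|z|^2)|U_iG_tX_t|^2\big]
\le-\frac1{L_i}\A\big[(\re z)|U_iG_tX_t|^2\big].
\]
By induction the energy is nonincreasing and every $\Sigma_t$ lies in
$\mathcal S$. Averaging over $i$ with probabilities $hL_i$
gives~\eqref{eq:dissip}.

Identity~\eqref{eq:square} follows by expanding the square, since $\EE_tK_t=hG_t$
is real symmetric and $\EE_tK_t^\top K_t=hG_t\Gamma G_t$. For $|w|\le2$, its
right side is at most $(1+4hg|w|)|x|^2$. Hence $\Nm(w)\le e^{2khg|w|}$ at time
$k$. Finally, $\tr\Sigma_k\le R$ because $\Sigma_k\in\mathcal S$. \qed

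\subsection{Proof of Lemma~\ref{lem:real}}

\emph{Step 1: $\Phi\le M$ on $[0,1/2]$.} For $0\le w\le1/m$ we have
$\Phi(w)\le\tau/m\le M$. For $1/m\le w\le1/2$, put $p=\lfloor mw\rfloor$ and use
the nodes $1/m,\dots,2p/m$. Points within distance $2p/m$ of this segment have
modulus at most $4p/m\le2$. There $\Nm\le e^{4p\tau/m}\le e^{4p/3}\le4^p$.
So~\eqref{eq:between} applies.

\emph{Step 2: a bound in two quadrants.} The map $w=\zeta/(2(1+\zeta))$ sends the
closed right half-plane into $\mathbb D$, and $[0,\infty)$ onto $[0,1/2)$. The
function $\Psi(\zeta)=\Phi(w)$ is subharmonic and bounded above on that
half-plane. It satisfies $\Psi'(0)=\Phi'(0)/2$ and
\[
\Psi\le M\ \text{ on }[0,\infty),\qquad
\Psi(\ii y)\le\frac\Lambda2\,\frac{y^2}{1+y^2}.
\]
Let $\theta=1/\log(1/\rho)\in(0,1]$ and $\alpha=2-\theta$. In polar coordinates
$\zeta=re^{\ii\varphi}$, consider
\[
M+\frac\Lambda2\,r^\alpha\,\frac{\sin(\alpha|\varphi|)}{\sin(\alpha\pi/2)}.
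\]
This function is nonnegative and harmonic in each quadrant
$0<\pm\varphi<\pi/2$. It dominates $\Psi$ on the boundary rays, because
$y^2/(1+y^2)\le|y|^\alpha$. By the maximum principle it dominates $\Psi$ in both
quadrants. Since $\sin(\alpha\pi/2)\ge\theta$ and $\rho^\alpha=e\rho^2$,
\begin{equation}\label{eq:arc}
\Psi(\zeta)\le M+\frac{e\Lambda\rho^2}{2\theta}\qquad
(|\zeta|=\rho,\ \re\zeta\ge0).
\end{equation}

\emph{Step 3: the derivative at the origin.} Work on the half-disc
$|\zeta|<\rho$, $\re\zeta>0$. The subharmonic function
$\Psi+\frac\Lambda2\re(\zeta^2)$ is at most $0$ on the diameter.
By~\eqref{eq:arc}, it is at most $M_1=M+2\Lambda\rho^2/\theta$ on the arc. The
bounded harmonic function
\[
\omega(\zeta)=\frac2\pi\arg\frac{\rho+\ii\zeta}{\rho-\ii\zeta}
=\frac2\pi\arctan\frac{2\rho\re\zeta}{\rho^2-|\zeta|^2}
\]
equals $0$ on the diameter and $1$ on the arc. Hence
$\Psi+\frac\Lambda2\re(\zeta^2)\le M_1\omega$. Both sides vanish at $0$, so
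comparing derivatives gives $\Psi'(0)\le4M_1/(\pi\rho)$. Therefore
$\Phi'(0)\le3M_1/\rho$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

\emph{Step 1: $\Phi(\eta+\ii y)\le M$ for $|y|\le\eta Y$.} Put
$p=\lfloor(m-1)/4\rfloor\ge1$. The point $\eta+\ii y$ lies in the middle half of
the segment of multipliers. We can therefore choose $2p$ consecutive multipliers
whose central interval contains it. Their spacing satisfies
$2p|\delta|\le2Y\eta$, so the neighborhood in Lemma~\ref{lem:interp} lies in
$|w|\le5Y\eta\le1$. There $\Nm\le e^{5Y\eta\tau}\le4^p$, because
$p\ge(m-4)/4\ge\frac{15}4Y\eta\tau$. So~\eqref{eq:between} applies.

\emph{Step 2: a harmonic majorant.} Write $w=x+\ii y$ and consider the rectangle
$0<x<\eta$, $|y|<\eta Y$. On its top and bottom, $\Phi\le2Y\eta\tau\le m$. The
functions
\[
\omega_\pm(w)=\frac2\pi\arctan\frac{\sin(\pi x/\eta)}{\sinh(\pi(Y\mp y/\eta))}
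\]
are harmonic in the rectangle, take values in $[0,1]$, and vanish on its vertical
sides. They equal $1$ on the top and on the bottom, respectively. Let
\[
H(w)=\frac{Mx}\eta+V\,(y^2-x^2+\eta x)+m\,(\omega_++\omega_-).
\]
Each of the three terms is harmonic and nonnegative in the rectangle. The first
dominates $\Phi$ on the right side, the second on the left side, and the third on
the top and bottom. Thus $\Phi\le H$. Since $\Phi(0)=H(0)=0$,
\[
\Phi'(0)\le\frac M\eta+\eta V+\frac{4m}{\eta\sinh(\pi Y)}.
\]
Finally, $\sinh(\pi\log m)\ge4m$ for $m\ge5$. \qed

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Proposition~\ref{prop:basic}}
(a) Optimality gives $\langle G_*,\Sigma-\Sigma_*\rangle\ge0$ for all
$\Sigma\succeq0$, and hence $G_*\succeq0$. The convex function
$\widetilde F=F-\langle G_*,\cdot\rangle$ is minimized at $\Sigma_*$ over all
symmetric matrices. Let $v$ be a unit eigenvector of $G-G_*$ whose eigenvalue
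$\lambda$ has the largest modulus. By smoothness,
\[
\widetilde F(\Sigma_*)\le\widetilde F\big(\Sigma-\lambda vv^\top/\beta\big)
\le\widetilde F(\Sigma)-\frac{\lambda^2}{2\beta}.
\]
So $\lambda^2/(2\beta)\le\Delta-\langle G_*,\Sigma-\Sigma_*\rangle\le\Delta$.

(b) We have $\|G\|\le\|\nabla F(0)\|+\beta R$. The second moment $\Sigma'$ of
$X+\xi$ satisfies
\[
\Sigma'-\Sigma=\A[X\xi^\top+\xi X^\top+\xi\xi^\top],\qquad
\|\Sigma'-\Sigma\|_1^2\le9R\,\A|\xi|^2.
\]
Smoothness then gives
\[
\tfrac12F(\Sigma')\le\tfrac12F(\Sigma)+\A[\xi^\top GX]
+\tfrac12\big(\|G\|+\tfrac92\beta R\big)\A|\xi|^2,
\]
and $\|G\|+\frac92\beta R\le L$. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}
After an affine change of variable, $w_j=j$ and $w\in[p,p+1]$. It suffices to
bound the real function $\phi(s)=\re\langle f(s),v\rangle$, $s\in\R$, for each
unit vector $v$. Interpolate $\phi$ at $1,\dots,2p$.

We have $|w-j|\le p+1-j$ for $j\le p$, and $|w-j|\le j-p$ for $j>p$. Each of
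these bounds is at least $1$, and their product is $(p!)^2$. The $j$-th Lagrange
basis polynomial is therefore bounded at $w$ by
\[
\frac{(p!)^2}{(j-1)!\,(2p-j)!}\le\frac{(p!)^2}{(p-1)!\,p!}=p.
\]
By Cauchy's estimate, $\|f^{(2p)}\|/(2p)!\le4^p(2p)^{-2p}=p^{-2p}$ on $[1,2p]$.
So the interpolation remainder is at most $(p!)^2p^{-2p}\le1$. \qed

\begin{thebibliography}{99}\small
\bibitem{BC22} F.~Bach and L.~Chizat. Gradient descent on infinitely wide neural
networks: global convergence and generalization. \emph{Proc. ICM}, 2022.
arXiv:2110.08084.
\bibitem{B68} C.~S. Ballantine. Products of positive definite matrices, III.
\emph{J. Algebra} 10, 1968.
\bibitem{BWO19} L.~Blier, P.~Wolinski, and Y.~Ollivier. Learning with random
learning rates. \emph{ECML PKDD}, 2019.
\bibitem{BM03} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm
for solving semidefinite programs via low-rank factorization.
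\emph{Math. Program.} 95, 2003.
\bibitem{C22} L.~Chizat. Sparse optimization on measures with over-parameterized
gradient descent. \emph{Math. Program.} 194, 2022.
\bibitem{CB18} L.~Chizat and F.~Bach. On the global convergence of gradient
descent for over-parameterized models using optimal transport. \emph{NeurIPS},
2018.
\bibitem{CCCF26} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real.
Quantitative convergence of Wasserstein gradient flows of kernel mean
discrepancies. arXiv:2603.01977, 2026.
\bibitem{D17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and
A.~Singh. Gradient descent can take exponential time to escape saddle points.
\emph{NeurIPS}, 2017.
\bibitem{G17} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and
N.~Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem{H52} I.~I. Hirschman. A convexity theorem for certain groups of
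transformations. \emph{J. Analyse Math.} 2, 1952.
\bibitem{J17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How
to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{JBAS10} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank
optimization on the cone of positive semidefinite matrices.
\emph{SIAM J. Optim.} 20, 2010.
\bibitem{K76} G.~M. Korpelevich. The extragradient method for finding saddle
points and other problems. \emph{Ekonomika i Mat. Metody} 12, 1976.
\bibitem{LMZ18} Y.~Li, T.~Ma, and H.~Zhang. Algorithmic regularization in
over-parameterized matrix sensing and neural networks with quadratic activations.
\emph{COLT}, 2018.
\bibitem{LLL21} Z.~Li, Y.~Luo, and K.~Lyu. Towards resolving the implicit bias of
gradient descent for matrix factorization: greedy low-rank learning.
\emph{ICLR}, 2021.
\bibitem{LWLA22} Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora. Implicit bias of
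gradient descent on reparametrized models: on equivalence to mirror descent.
\emph{NeurIPS}, 2022.
\bibitem{MBB26} S.~Martin, G.~Biroli, and F.~Bach. High-dimensional analysis of
gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483,
2026.
\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N12} Yu.~Nesterov. Efficiency of coordinate descent methods on
huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{NWS22} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean
field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{PPP26} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of
gradient flow for wide shallow models beyond homogeneous nonlinearities.
arXiv:2605.10775, 2026.
\bibitem{R95} T.~Ransford. \emph{Potential Theory in the Complex Plane}.
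Cambridge University Press, 1995.
\bibitem{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace
inequalities. \emph{Comm. Math. Phys.} 352, 2017.
\bibitem{TRW05} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated
gradient updates for on-line learning and Bregman projection.
\emph{J. Mach. Learn. Res.} 6, 2005.
\bibitem{WLLM19} C.~Wei, J.~D. Lee, Q.~Liu, and T.~Ma. Regularization matters:
generalization and optimization of neural nets v.s.\ their induced kernel.
\emph{NeurIPS}, 2019.
\bibitem{XL26} Y.~Xu and Q.~Li. Random coordinate descent on the Wasserstein
space of probability measures. arXiv:2604.01606, 2026.
\bibitem{ZP26} S.~Y. Zhang and G.~Peyr\'e. Global exponential convergence of
two-layer linear network training. arXiv:2610.09356, 2026.
\end{thebibliography}

\end{document}
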